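# Congestion Collapse without Loss: a Cube-Root Law for AIMD in Networks of Priority Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider additive-increase multiplicative-decrease (AIMD) sessions in the fluid model of Andrews and Slivkins. Buffers are unbounded, propagation delays are zero, and each server is FIFO or has two FIFO priority classes. Such a network can oscillate, and we ask how much throughput this can cost. If paths have at most $d$ hops and the damping parameters differ by a factor of at most $\Delta$, we show that the busiest server has long-run utilization $\Omega(\min\{1/d,(d^2\Delta)^{-1/3}\})$. The exponent of $\Delta$ is exact. We construct networks with 20-hop paths and a periodic trajectory on which the injection rates are always feasible and *every* server has utilization $O(\Delta^{-1/3})$. On paths of bounded length, this collapse needs both priorities and unequal damping. With common damping the worst case is $\Theta(1/d)$, and in an all-FIFO network some server has utilization at least $1/(2d)$, whatever the damping.

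**Keywords:** flow control, scheduling, stability, congestion collapse.

## I. Introduction

In this paper we study the throughput of TCP-like flow control when it fails to converge. The theory of Kelly, Maulloo and Tan [1] views flow control as a distributed algorithm that maximizes a network utility. In that theory, congestion at a server is a function of the rates at which sessions inject data. Andrews and Slivkins [2] let congestion depend instead on the traffic that actually arrives at the server. They constructed a network in which the injection rates never overload a server, and yet the flow control oscillates forever.

Their result leaves open whether oscillation does much harm on average. One might hope that the time-averaged rates remain within a constant factor of an efficient allocation, at least when paths are short. After all, no data is lost or retransmitted, and a session that sees spare capacity keeps increasing its rate.

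We show that this hope is false. With paths of bounded length, an oscillation can leave every server idle for all but an arbitrarily small fraction of its capacity. The loss is governed by the ratio $\Delta$ between the fastest and the slowest response to congestion. In the worst case it is of order $\Delta^{1/3}$.

### A. The model: network dynamics

We use the fluid model of [2]. There are finitely many servers and sessions. Server $Q$ has service rate $\mu_Q$ and an unbounded buffer. Session $i$ injects fluid at rate $x_i(t)$ along a fixed simple path $P_i$. Fluid moves from one server to the next in zero time.

Each server is *two-priority FIFO*. It divides its sessions into a high class and a low class, and serves each class in FIFO order. The low class receives the capacity that the high class does not use, which we call the *available bandwidth*. A FIFO server is the special case with one class. Within a class, fluid that arrives together departs together, in the same proportions.

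The injection rates are *feasible* at time $t$ if
$$X_Q(t):=\sum_{i:\,Q\in P_i}x_i(t)\le\mu_Q\quad\text{for every server }Q.$$

### B. The model: flow control and efficiency

As in [2], a session is in one of three modes.

- It is *blocked* if some server on its path stores its fluid, or fluid of higher priority.
- It is *happy* if, at every server on its path, the traffic of its own or higher priority has no queue and arrives at a total rate below the service rate.
- Otherwise it is *stable*.

Session $i$ has a *gain* $a_i>0$ and a *damping parameter* $\delta_i>0$. Its rate is absolutely continuous and satisfies, almost everywhere,
$$\dot x_i=\begin{cases}a_i&\text{if happy},\\-\delta_ix_i&\text{if blocked},\\0&\text{if stable}.\end{cases}\tag{1}$$
Sessions have no maximal rates. A *trajectory* is any solution of these dynamics. Our lower bounds hold for every trajectory, so we never need uniqueness.

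We define the *utilization* of a server and the *efficiency* of a trajectory by
$$u_Q=\limsup_{T\to\infty}\frac1{\mu_QT}\int_0^TX_Q(t)\,dt,\qquad u=\max_Qu_Q.$$
An allocation that maximizes a strictly increasing utility has efficiency 1. On a periodic trajectory of efficiency $u$, the average rates of all sessions could be multiplied by $1/u$ at once and would still be feasible.

### C. The main result and extensions

**Theorem 1.** *For every sufficiently large $\Delta$ there is a network of two-priority FIFO servers, with paths of at most 20 hops, that has a periodic trajectory of efficiency $O(\Delta^{-1/3})$. The injection rates are feasible at all times. All sessions have the same gain, and the damping parameters take two values, whose ratio is at most $\Delta$.*

No construction on paths of bounded length can improve the exponent.

**Theorem 2.** *Suppose that all paths have at most $d$ hops and that $\max_i\delta_i\le\Delta\min_i\delta_i$. Then, for any gains and service rates, every trajectory has efficiency*
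$$u\ \ge\ \frac1{64}\min\left\{\frac1d,\ \frac1{(d^2\Delta)^{1/3}}\right\}.$$

Thus the worst-case efficiency is $\Theta(\Delta^{-1/3})$ for each fixed $d\ge20$. When $\Delta\le d$, the bound equals $1/(64d)$. This is also tight up to a constant.

**Theorem 3.** *For every $d\ge10$ there is a network of two-priority FIFO servers, with paths of at most $d$ hops and a common gain and damping parameter, that has a periodic trajectory of efficiency at most $5/d$. The injection rates are feasible at all times.*

Finally, without priorities the dependence on $\Delta$ disappears.

**Theorem 4.** *If all servers are FIFO and all paths have at most $d$ hops, then every trajectory has efficiency at least $1/(2d)$, for any gains and damping parameters.*

### D. Remarks

The main theorem of [2] uses priorities and several damping parameters, and its authors ask whether each can be removed. Their questions concern the existence of oscillations. Our theorems show that neither feature can be removed if the oscillation is to cause an unbounded loss on paths of bounded length.

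The multiplicative decrease in [2] becomes linear once the rate has fallen to a small fraction $\alpha$ of its initial value. In our examples a rate never falls by more than a factor of $e$ in one blocked interval. Hence Theorems 1 and 3 also hold for that rule when $\alpha\le1/e$. Theorems 2 and 4 are for rule (1).

Classical congestion collapse is caused by work wasted on duplicate or undelivered packets [3], [4]. Here it is caused by idleness. Priorities have long been known to force idleness, both in open networks [5] and in closed ones [6], and efficiency bounds for closed networks appear in [7]. Ajmone Marsan et al. [8] observed oscillations in simulations of AIMD sources with finite buffers.

In adversarial queueing, instability at arbitrarily low load is possible [9]. It requires long paths, since load at most $1/(d+1)$ guarantees stability [10]. Theorems 3 and 4 are counterparts of these facts for flow control. Theorem 1 needs a different mechanism, since its paths do not grow. Our lower bounds do not follow from [10], because low average utilization does not bound the load at each moment.

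### E. Preliminaries

We take three devices from [2].

First, a private server at the start of a path limits the rate of a session. Such servers count towards both path length and efficiency.

Second, a session of gain $ka$ can be replaced by $k$ parallel sessions of gain $a$, each carrying a $1/k$ share of its fluid. Rational gains can therefore be made equal.

Third, we may let a path visit a server $k$ times in a row, where $k=3$ in Theorem 1 and $k=2$ in Theorem 3. To recover simple paths, take $k$ copies of the network and let the $k$ visits go to the $k$ copies of that server. Each copy then sees the same traffic as the original, and path lengths do not change.

### F. Organization of the paper

Section II outlines the example, and Section III describes its building block. Section IV proves Theorem 1. Sections V, VI and VII prove Theorems 2, 3 and 4. Section VIII lists open questions.

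## II. Overview of the Collapsing Example

We aim for efficiency $O(1/m)$. Time is divided into unit slots, and the period is of order $m^2$ slots. There are three kinds of sessions.

*Fillers* have fast damping. Once per period they rise to a constant rate for $O(m)$ slots, and they then occupy nearly all the capacity of a few servers. During the rest of the period their rate is held at $O(1/m)$ by one short burst of congestion per slot. We call such a burst a *signal*.

*Clocks* have slow damping and rates of order $1/m$. A clock's backlog takes up the small capacity that the fillers leave. In this way it shuts out the low class of a server for $2m$ slots, starting at a precise time.

*Carriers* also have slow damping. Their fluid accumulates while they are shut out, and it is later spent on signals. Each group of carriers injects at rate about $1/m$ and is held for a fraction of order $1/m$ of the time. This provides about $1/m^2$ units of fluid per signal.

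A signal must fill a server of constant capacity, so it lasts for a time of order $1/m^2$. The fillers therefore need damping of order $m^2$. The carriers keep injecting for order $m$ slots while blocked, so their damping is of order $1/m$. The ratio is of order $m^3$.

The main difficulty is to deliver each signal at a constant rate. When the common backlog of $m^2$ carriers is released, each has only a $1/m^2$ share of the flow. We need them to come out one after another. We achieve this by a radix sort, carried out by three levels of FIFO queues.

## III. Basic Gadget

The gadget holds a stream of fluid and then releases it at a constant rate. The idea of holding fluid behind a sequence of priority servers comes from the vertical sessions of [2]. Call a server *closed* when its available bandwidth is zero.

**Lemma 5.** *Suppose a set of sessions passes consecutively through servers $Q_1,\dots,Q_k,O$ and forms the low class at each. Let $y(t)$ be its total arrival rate at $Q_1$. Let $t_0<\dots<t_k<t^*$ and $\lambda>0$. Assume that these servers hold none of its fluid at time $t_0$, and that:*

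1. *$Q_i$ is closed during $(t_{i-1},t_i)$, for each $i$;*
2. *during $(t_k,t^*)$ the available bandwidth is at least $\lambda$ at each $Q_i$ and exactly $\lambda$ at $O$;*
3. *$y<\lambda$ during $(t_k,t^*)$, and $\int_{t_0}^{t^*}y=\lambda(t^*-t_k)$.*

*Then the fluid leaves $O$ at rate 0 during $(t_0,t_k)$ and at rate $\lambda$ during $(t_k,t^*)$, in order of arrival. The backlog is positive during $(t_k,t^*)$ and is zero at $t^*$.*

*Proof.* By induction on $i$, nothing leaves $Q_i$ between $t_0$ and $t_i$. After $t_k$, server $O$ emits at rate at most $\lambda$. By condition 3, the backlog at a time $t\in(t_k,t^*)$ is therefore at least $\int_t^{t^*}(\lambda-y)>0$.

By condition 2, the last server that holds a backlog emits at rate at least $\lambda$, and so does every server after it. Hence $O$ emits at rate exactly $\lambda$. Condition 3 now shows that the backlog vanishes at $t^*$. ∎

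## IV. Full Construction

Let $n$ be a sufficiently large integer, and put
$$m=1800n,\qquad N=mn.$$
The period will be $N$, and all times are read modulo $N$. *Slot $j$* is the interval $(j,j+1)$. The slow and fast damping parameters are defined by
$$e^{-\delta_{\rm s}}=1-\frac1{600m},\qquad\delta_{\rm f}=\frac{m^2}{24}.$$
In particular, $\delta_{\rm f}/\delta_{\rm s}\le25m^3$.

### A. Full construction: the layout

There is a *cell* $(\ell,j)$ for each level $\ell\in\{1,2,3\}$ and each $j\in\mathbb Z_N$. A cell has one clock and 600 fillers. Table I lists the servers. The rates $c$ and $\lambda_{\ell,j}$ are fixed in the next subsection.

| Server | Belongs to | Service rate |
|---|---|---|
| $G$ | cell $(\ell,j)$ | $75+3c$ |
| $R$ and $A$ | cell $(\ell,j)$ | $75+c$ |
| $B$ | cell $(\ell,j)$ | $3\lambda_{\ell,j-1}$ |
| $O$ | cell $(\ell,j)$ | $\lambda_{\ell,j}$ |
| $C$ | a filler | $1/8$ |
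| $K$ | a filler | $1/2+1/m$ |
| $Z$ | a carrier | $1/2$ |

*Table I. The servers. Note that $75=600/8$.*

In the paths below, a star marks a visit in the high class. All other visits are in the low class.

**Fillers.** A filler follows the path $C,G^*,R^*,A^*,K$, using its own $C$ and $K$ and the servers of its cell. It has gain $30/m$ and damping $\delta_{\rm f}$.

There are $1800N=m^2$ fillers in all. We label them bijectively by the pairs $(p,q)\in\{0,\dots,m-1\}^2$. For a filler of cell $(\ell,j)$, the $5m$ slots in $(j-1-5m,\ j-1)$ are called *quiet*.

**Clocks.** The clock of cell $(\ell,j)$ visits $G,R,A^*$ in its own cell. It then visits $G^*$ of cell $(\ell,j+2m)$ three times. It has damping $\delta_{\rm s}$.

**Carriers.** There is a carrier $(\tau,p,q,r)$ for each multiple $\tau$ of $m$ in $\mathbb Z_N$ and all $p,q,r\in\{0,\dots,m-1\}$. It has damping $\delta_{\rm s}$ and passes through the cells
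$$(1,\ \tau+p),\qquad(2,\ \tau+m+q),\qquad(3,\ \tau+2m+r).$$
Passing through cell $(\ell,j)$ means visiting its servers $A,B,O$, and then visiting $B^*$ of cell $(\ell,j+1)$ three times.

After level 3 the carrier visits its own server $Z$. Finally it visits $K^*$ of the filler labelled $(p,q)$. This last visit is omitted if slot $\tau+2m+r$ is quiet for that filler.

Exactly $m^2$ carriers pass through each cell. The longest path has $3\cdot6+2=20$ hops.

### B. Full construction: the intended trajectory

We first prescribe the behavior of the clocks and carriers. From this we derive the behavior of the fillers. We then check that all the rules of the model are satisfied.

Each clock and carrier is to be blocked during one interval per period, and happy otherwise. Table II gives this interval and the peak rate at its start.

| Session | Blocked interval | Peak rate |
|---|---|---|
| clock of $(\ell,j)$ | $(j-1-4m,\ j-1)$ | $2/m$ |
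| carrier $(\tau,p,q,r)$ | $(\tau+p-1-2m,\ \tau+2m+r+1)$ | $1/m^3$ |

*Table II. The slow sessions.*

Each interval has an integer length $L\le6m<N$. We give a session with peak rate $x_0$ the gain
$$\frac{x_0(1-e^{-\delta_{\rm s}L})}{N-L}.$$
This gain is rational, and it makes the rate periodic. By Bernoulli's inequality, the rate always lies in $[0.99x_0,x_0]$.

Define $c$ so that a clock injects $2mc$ units during its blocked interval. Then
$$3.96/m\le c\le4/m.\tag{2}$$

Let $\lambda_{\ell,j}$ be the total amount that the carriers of cell $(\ell,j)$ inject from the starts of their blocked intervals until time $j+1$. For a single carrier, this injection lasts $2m+2$, $3m+q-p+2$ and $4m+r-p+2$ slots at levels 1, 2 and 3. In a cell of level 2 or 3, all values of $p$ occur equally often. Hence
$$\lambda_{1,j}\in[1.9,\,2.1],\qquad\lambda_{2,j}\in[2.4,\,3.6],\qquad\lambda_{3,j}\in[3.4,\,4.6].\tag{3}$$

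We say that cell $(\ell,j)$ is *active* during $(j-1-2m,\ j+1)$, and we call slot $j$ its *release slot*. We prescribe the following departures.

- **(D1)** A clock leaves $R$ at rate 0 in the first half of its blocked interval and at rate $c$ in the second half. At other times it is not delayed.
- **(D2)** The carriers of cell $(\ell,j)$ leave $O$ at rate 0 during $(j-1-2m,\ j)$. In the release slot they leave at total rate $\lambda_{\ell,j}$, in order of arrival. An inactive cell does not delay them.
- **(D3)** Fluid is never delayed in a high class.

The active intervals of a carrier's three cells all lie within its blocked interval. If a carrier goes from one cell to a cell $(\ell,j)$, then the release slot of the first cell lies in $(j-1-2m,\ j)$. By induction on the level, two facts follow.

First, the fluid that enters a cell while it is active is exactly the fluid counted by $\lambda_{\ell,j}$. So (D2) conserves fluid. Second:

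- **(D4)** Outside the release slot, each carrier leaves a cell either at rate 0 or at its current injection rate. The same holds for its arrivals at a cell during that cell's release slot and while the cell is inactive. In each of these cases the total over the cell's carriers is at most $1/m$.

### C. Full construction: the sorting process

**Lemma 6.** *Under (D2) and (D3), each carrier leaves $Z$ at rate exactly $1/2$ during one interval per period, called its signal. At all other times it leaves at rate at most $10/m$. The signal has length $D\in[3/m^2,12/m^2]$. It starts in the carrier's level-3 release slot, at least $1/(6m)$ before the end of that slot.*

*Proof.* The carriers of any one cell have the same $\tau$, so we omit it. Call the fluid that a carrier emits in its level-1 release slot its *pulse*. Call the fluid that it injects later in its blocked interval its *trail*. Fix a carrier $(p,q,r)$.

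*The pulse at level 1.* The $m^2$ carriers of this cell have equal injection rates while it is active. By (3), the pulse has size at least $1.9/m^2$ and leaves at a constant rate of at least $1/m^2$.

*The pulse at level 2.* It arrives as one of $m$ equal pulses, those of the carriers $(p,q,\cdot)$. The only other arrivals are trails of carriers with smaller $p$, whose total rate is at most $1/m$. So the pulse has a share of at least $1/(2m)$. By (3), it leaves level 2 at rate at least $1/m$.

*The pulse at level 3.* Two kinds of fluid arrive with it.

- Trails of the carriers $(p',q,r)$ with $p'<p$ entered level 2 together with the pulse. Their total rate there was at most $m\cdot m^{-3}$, which was at most the rate of the pulse. FIFO has preserved this proportion.
- Trails of carriers with smaller $q$ arrive at their injection rates. Their total rate is at most $1/m$, which is again at most the rate of the pulse.

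So the pulse has a share of at least $1/3$. By (3), it leaves level 3 at rate at least 1, during a single interval.

*The trail.* It enters level 2 at rate at most $m^{-3}$. Whenever it does, the carriers $(\cdot,q,r)$ enter at a total rate of at least $0.99m^{-2}$. Indeed, either one of them is sending its pulse, or all $m$ are sending trails. These carriers travel together through levels 2 and 3. Hence the trail has a share of at most $2/m$ in the level-3 release, and its rate is at most $10/m$.

*The signal.* The pulse builds a queue at $Z$, which drains after the pulse has arrived. So $Z$ emits at rate $1/2$ during one interval, of some length $D$. The amount $D/2$ is at least the size of the pulse. It is at most $6/m^2$, which bounds all that the carrier injects while blocked. This gives the bounds on $D$.

At least $0.99/m$ units of trail enter the level-3 cell during its release slot. They leave after all the pulses, and by (3) they take longer than $1/(6m)$ to do so. Thus the signal starts as early as claimed. Since $12/m^2<1/(6m)$, it ends within the slot. Outside that slot, (D4) applies. ∎

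### D. Full construction: the fillers

**Lemma 7.** *Given the prescribed clock and carrier traffic, each filler of cell $(\ell,j)$ has an $N$-periodic trajectory whose rate:*

- *(a) is at most $1/8$, and equals $1/8$ during $(j-1-4m,\ j-1)$;*
- *(b) is at most $0.115$ during slot $j$;*
- *(c) has average $O(1/m)$.*

*Proof.* Server $C$ stops the rate from rising above $1/8$, and it never has a queue. The high-class traffic other than fillers is at most $3c$ at $G$, zero at $R$, and at most $c$ at $A$. These three servers therefore never block a filler, and they have spare bandwidth for it whenever its rate is below $1/8$. It remains to consider $K$.

Server $K$ is visited by exactly one carrier for each non-quiet slot, and that carrier's signal falls in that slot. At any time, the carriers that are outside their level-3 release slot contribute a total rate of at most $N/m^3<1/m$. By Lemma 6, the high class always arrives at a rate strictly below $\mu_K$. The available bandwidth is at most $1/m$ during a signal and at least $1/4$ at all other times.

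Suppose a slot begins with $K$ empty and with filler rate $x\in[3/m,1/8]$. If the slot is quiet, the rate increases, stopping if it reaches $1/8$.

Otherwise, a queue forms when the signal starts. Since $2D\delta_{\rm f}\le1$, the rate stays at least $3/(em)>1/m$ for the next $2D$ time units. Thus the queue grows throughout the signal, to a size of at most $D/8$. It then drains at rate at least $1/4-1/8$. The filler is therefore blocked for one interval, of length between $D$ and $2D$. By Lemma 6 this interval ends within the slot.

The blocked interval multiplies the rate by a factor between $1/e$ and $e^{-1/8}<0.9$. The filler is unblocked for more than half of the slot. Its rate $x'$ at the end of the slot thus satisfies
$$\frac3m\ \le\ \frac1e\min\left\{\frac18,\frac{15}m\right\}\ \le\ x'\ \le\ 0.9x+\frac{30}m.\tag{4}$$
So our supposition holds again at the start of the next slot.

The rate reaches $1/8$ within the first $m$ quiet slots. This gives (a). It also gives periodicity, since the filler returns to the same state in every period.

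Slot $j-1$ is not quiet. By (4), the rate during slot $j$ is at most $0.9/8+60/m\le0.115$, which is (b).

After $i$ non-quiet slots, (4) bounds the rate by $0.9^i/8+300/m$. The average rate is therefore at most
$$\frac{330}m+\frac{5m+10}{8N}=O(1/m),$$
since $N=m^2/1800$. ∎

### E. Full construction: proof of the main theorem

We now verify the prescription of Section IV-B.

**The high classes.** The proof of Lemma 7 shows that the high class never overloads $G$, $R$, $A$ or $K$. At server $B$ of cell $(\ell,j)$, it arrives at rate exactly $3\lambda_{\ell,j-1}=\mu_B$ during slot $j-1$. At other times it arrives at rate at most $3/m$. This verifies (D3).

**The clocks.** Consider cell $(\ell,j)$. By Lemma 7(a), its fillers have total rate 75 throughout the clock's blocked interval. In the first half of that interval, the clock of cell $(\ell,j-2m)$ adds $3c$ and closes $G$. In the second half, the available bandwidth is at least $3c-6/m>c$ at $G$, and exactly $c$ at $R$.

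Apply Lemma 5 to $G,R$ with $\lambda=c$. This gives the departures in (D1) and shows that the clock is blocked throughout the interval.

Outside the interval, the total arrival rate is at most $75+8/m$ at $G$ and at most $75+2/m$ at $R$. The high class arrives at rate at most $75+2/m$ at $A$, and at most $75+6/m$ at the next server $G$. By (2), all these rates are strictly below capacity. So the clock is not delayed and is happy.

**The carriers.** In cell $(\ell,j)$, the fillers and the clock close $A$ during $(j-1-2m,\ j-1)$. The release of cell $(\ell,j-1)$ closes $B$ during slot $j-1$.

During slot $j$, Lemma 7(b) shows that the available bandwidth at $A$ is at least
$$75+c-600\cdot0.115-2/m>6>\lambda_{\ell,j}.$$
At $B$ it is at least $3\lambda_{\ell,j-1}-3/m>\lambda_{\ell,j}$, by (3). Condition 3 of Lemma 5 holds by (D4) and the definition of $\lambda_{\ell,j}$. The lemma, applied to $A,B,O$, gives (D2) for the active interval.

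While the cell is inactive, the total arrival rates at $A$, $B$ and $O$ are at most $75+3/m$, $4/m$ and $1/m$. These are strictly below capacity, so no delay occurs.

Throughout a carrier's blocked interval, its most recent fluid is stored in the first of its cells that has not finished its release. Hence it is indeed blocked. Outside that interval, its three cells are inactive and $Z$ is empty. Its class then has spare capacity at every visit, including those to $B^*$ and $K^*$. Hence it is happy.

We have obtained a periodic trajectory.

**Feasibility.** The sum of the injection rates is at most $75+8/m$ at $G$, and at most $75+3/m$ at $R$ and $A$. It is at most $4/m$ at $B$, $O$ and $Z$, at most $1/8$ at $C$, and at most $1/8+1/m$ at $K$. None of these exceeds the service rate.

**Efficiency.** Every server has rate at least $1/8$. It carries at most 600 fillers, each of average rate $O(1/m)$, and slow sessions of total injection rate at most $8/m$. Thus $u=O(1/m)$.

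Given $\Delta$, choose the largest $n$ with $25m^3\le\Delta$. Then $u=O(\Delta^{-1/3})$. All gains are rational, so by Section I-E we can make the gains equal and the paths simple. This completes the proof of Theorem 1. ∎

## V. Lower Bound on Efficiency

The example slows sessions down in two ways. Some are blocked while the injection rates at a server are high. Others are blocked by fluid that was stored earlier. We show that, when the efficiency is low, the first cause can account for only a small part of $\sum a_i$, and the second for only a small part of $\sum a_i/\delta_i$. Together they can account for every session only if the $\delta_i$ are far apart.

We use only three properties of the scheduling rule, each valid at almost every time.

- **(P1)** A nonempty server works at its full rate.
- **(P2)** A session with stored fluid is blocked, and a blocked session has a nonempty server on its path.
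- **(P3)** A session that is not happy has a server on its path that works at its full rate.

### A. Lower bound: time averages

Each rate $x_i$ is bounded, since it increases only while it is below the rate of its first server. By (P2), the stored fluid of session $i$ never exceeds its initial amount plus $\sup x_i/\delta_i$.

For bounded measurable $f$, let $\langle f\rangle$ be the limit of $T^{-1}\int_0^Tf$ along a fixed nonprincipal ultrafilter on the integers $T$. On a periodic trajectory this is the average over a period. We have $\langle X_Q\rangle\le u\mu_Q$. Also, $\langle\dot f\rangle=0$ whenever $f$ is bounded and Lipschitz.

Let $b_i$ and $h_i$ indicate that session $i$ is blocked and happy, respectively. Let $\beta_Q$ indicate that $Q$ is nonempty. Put $w_i=a_i/\delta_i$. Averaging the derivatives of $x_i$ and $x_i^2$ gives
$$\langle x_ib_i\rangle=w_i\langle h_i\rangle,\qquad\langle x_i^2b_i\rangle=w_i\langle x_ih_i\rangle.\tag{5}$$

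Let $y_{iQ}$ be the departure rate of session $i$ from $Q\in P_i$. Since the stored fluid is bounded, $\langle y_{iQ}\rangle=\langle x_i\rangle$. An unblocked session stores nothing, so $y_{iQ}=x_i$ almost everywhere on $\{b_i=0\}$. Subtracting, we obtain
$$\langle y_{iQ}b_i\rangle=\langle x_ib_i\rangle\le w_i.\tag{6}$$
Each server works at its full rate for at most a fraction $u$ of the time. By (P3),
$$\langle h_i\rangle\ge1-du.\tag{7}$$

### B. Lower bound: a single session

For a set $S$ of sessions, let $a(S)$ and $w(S)$ be the sums of $a_i$ and $w_i$ over $S$. We write $a(Q)$ and $w(Q)$ for the sums over the sessions that use $Q$.

**Lemma 8.** *If $du\le1/12$, then every session $i$ satisfies*
$$a_i\ \le\ 16\,\langle x_i\rangle\sum_{Q\in P_i}\frac{\delta_i\,w(Q)+4u\,a(Q)}{\mu_Q}.$$

*Proof.* Put $\theta_Q=\min\{1,(2X_Q/\mu_Q)^2\}$. We have $\theta_Q\le2X_Q/\mu_Q$. Since $\dot X_Q\le a(Q)$, we also have $\dot\theta_Q\le8X_Q\,a(Q)/\mu_Q^2$. Hence
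$$\langle\theta_Q\rangle\le2u,\qquad\langle(\dot\theta_Q)^+\rangle\le8u\,a(Q)/\mu_Q.\tag{8}$$

Suppose that $Q$ is nonempty and $\theta_Q<1$. The unblocked sessions are then served at a total rate of at most $X_Q<\mu_Q/2$. By (P1), the blocked sessions are served at a total rate of at least $\mu_Q/2$. So (6) gives
$$\langle\beta_Q(1-\theta_Q)\rangle\le2w(Q)/\mu_Q.\tag{9}$$

Fix $v>4\langle x_i\rangle$, and define
$$z=\min\{x_i,v\},\qquad\psi=\prod_{Q\in P_i}(1-\theta_Q).$$
Almost everywhere,
$$\dot z\ge a_ih_i\mathbf 1_{\{x_i<v\}}-\delta_ivb_i,\qquad\dot\psi\ge-\sum_{Q\in P_i}(\dot\theta_Q)^+.$$
By (P2), we also have $\psi b_i\le\sum_{Q\in P_i}\beta_Q(1-\theta_Q)$. The derivative of $\psi z$ averages to zero, so (8) and (9) yield
$$a_i\big\langle\psi h_i\mathbf 1_{\{x_i<v\}}\big\rangle\ \le\ v\sum_{Q\in P_i}\frac{2\delta_i\,w(Q)+8u\,a(Q)}{\mu_Q}.$$
By (8), (7) and Markov's inequality, the average on the left is at least $1-2du-du-1/4\ge1/2$. Letting $v$ decrease to $4\langle x_i\rangle$ proves the lemma. ∎

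### C. Lower bound: proof of Theorem 2

We may assume that $u\le1/(64d)$. Let $S$ be the set of all sessions. By Lemma 8, we can partition $S$ into sets $S_1$ and $S_2$ such that
$$a_i\le128u\,\langle x_i\rangle\sum_{Q\in P_i}\frac{a(Q)}{\mu_Q}\quad(i\in S_1),\qquad w_i\le32\,\langle x_i\rangle\sum_{Q\in P_i}\frac{w(Q)}{\mu_Q}\quad(i\in S_2).$$

Sum each inequality over $i$ and exchange the order of summation. Use $\langle X_Q\rangle\le u\mu_Q$, together with $\sum_Qa(Q)\le d\,a(S)$ and $\sum_Qw(Q)\le d\,w(S)$. This gives
$$a(S_1)\le128u^2d\;a(S),\qquad w(S_2)\le32ud\;w(S).\tag{10}$$

Both coefficients are at most $1/2$. Thus $a(S)\le2a(S_2)$ and $w(S)\le2w(S_1)$. Writing $\delta_{\max}$ for the largest damping parameter, we obtain
$$\begin{aligned}a(S)&\le2\delta_{\max}\,w(S_2)\ \le\ 128ud\,\delta_{\max}\,w(S_1)\\&\le128ud\,\Delta\,a(S_1)\ \le\ 2^{14}u^3d^2\Delta\;a(S).\end{aligned}$$
Therefore $u\ge2^{-14/3}(d^2\Delta)^{-1/3}$, which proves Theorem 2. ∎

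## VI. A Common Damping Parameter

In this section we prove Theorem 3. The example is a ring of basic gadgets in which each burst shuts out later sessions. This is the familiar mechanism of instability under priorities [5], [9].

Let $k=\lfloor(d-1)/3\rfloor\ge3$. There is one session for each $j\in\mathbb Z_{k+2}$, and the period is $k+2$. Session $j$ first visits servers $G_{j,1},\dots,G_{j,k}$ of rate 2 and a server $O_j$ of rate 1, all in the low class. Then, for each $l=1,\dots,k$, it visits $G_{j+l,\,k+1-l}$ twice in the high class. Its path has $3k+1\le d$ hops.

Put $\delta=1/(2k+2)$, and define $x_0$ by
$$\int_0^{k+1}x_0e^{-\delta t}\,dt=1.$$
Then $x_0<2/(k+1)\le1/2$. Give every session the gain $x_0(1-e^{-1/2})$.

We prescribe that session $j$ is blocked during $(j-k,\ j+1)$, starting from rate $x_0$. It leaves $O_j$ at rate 0 during $(j-k,\ j)$ and at rate 1 during slot $j$. In the remaining slot it is happy and undelayed, and its rate returns to $x_0$.

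Under this prescription no high class exceeds its server's capacity. Server $G_{j,i}$ is closed during slot $j-k-1+i$. At all other times its available bandwidth is at least $2-2x_0\ge1$. Lemma 5 with $\lambda=1$ therefore gives the prescribed departures and blocked intervals. In slot $j+1$, session $j$ has spare bandwidth at every visit, so it is happy.

The rates are feasible because $3x_0\le2$ and $x_0\le1$. In each period a session injects one unit while blocked and at most $x_0$ while happy. Its average rate is thus at most $(1+x_0)/(k+2)$. Since $x_0=1/\big((2k+2)(1-e^{-1/2})\big)<1.3/(k+1)$, this average is less than $1.1/(k+1)$. Finally, $k+1\ge d/3$, so
$$u\le\frac32\cdot\frac{1.1}{k+1}\le\frac5d.\qquad∎$$

## VII. The All-FIFO Setting

In Section IV, a filler uses most of a congested server without being blocked there. A FIFO server does not allow this, and that is why Theorem 4 holds.

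*Proof of Theorem 4.* We may assume that $du<1$. By (5) and (7), we have $\langle x_ib_i\rangle=w_i\langle h_i\rangle>0$. The Cauchy–Schwarz inequality and (5) give
$$\langle x_ib_i\rangle^2\le\langle b_i\rangle\langle x_i^2b_i\rangle\le\langle b_i\rangle\,w_i\langle x_i\rangle.$$
Divide by $w_i\langle h_i\rangle$ and use (7) and (P2). We get
$$\langle x_ib_i\rangle\le\frac{\langle x_i\rangle}{1-du}\sum_{Q\in P_i}\langle\beta_Q\rangle.\tag{11}$$

A nonempty FIFO server serves only fluid that it has stored, so it serves only blocked sessions. Hence $\mu_Q\beta_Q\le\sum_{i:\,Q\in P_i}y_{iQ}b_i$ almost everywhere. By (6) and (11),
$$\sum_Q\mu_Q\langle\beta_Q\rangle\ \le\ d\sum_i\langle x_ib_i\rangle\ \le\ \frac{du}{1-du}\sum_Q\mu_Q\langle\beta_Q\rangle.$$
The middle term is positive, so the sum on the right is positive too. It follows that $du\ge1-du$. ∎

## VIII. Conclusions

We have shown that queueing dynamics can make AIMD waste almost all the capacity of a lossless network, even with short paths and feasible injection rates. For each fixed path length of at least 20, the worst-case efficiency is $\Theta(\Delta^{-1/3})$. Two priority classes and two damping values suffice for this. With one class or one damping value, the efficiency is $\Omega(1/d)$.

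Several questions remain. Our examples are tuned exactly, and the constant in Theorem 1 is large. We do not know whether a collapsing trajectory can attract an open set of initial states. We have not determined whether the dependence on $d$ in Theorem 2 is tight when $\Delta$ is much larger than $d$, or whether Theorem 4 is tight. Lastly, our lower bounds concern the busiest server. It would be interesting to find conditions under which each session is guaranteed a share of its optimal rate.
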